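\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\nn}[2]{\|#1\|_{(#2)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Optimal sketches for spectral estimation from simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
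\maketitle

\begin{abstract}
Huang and Becker showed that the time autocorrelation of a simulation with $T$ steps can be estimated, with accuracy $\eps$ and failure probability $\delta$, from $\Oh(\eps^{-2}\log(T/\delta))$ random projections of \emph{each} step. We obtain a stronger error bound from
\[
\Oh\big(\eps^{-2}[\log(T/\delta)+D\log(2+D)]\big),\qquad D=\log\min\{T,1/\eps\},
\]
linear measurements of the \emph{entire} simulation. We also prove that no linear sketch meets their error bound with fewer measurements, up to an absolute constant, when $\eps\le c/\sqrt{1+\log T}$ and there are at least $C\eps^{-2}\log(1/\delta)$ particles. In particular, the term $D\log(2+D)$ cannot be removed.
\end{abstract}

A simulation of $N$ particles or grid points over $T\ge2$ time steps produces a matrix $\X\in\R^{T\times N}$ with rows $x_1,\dots,x_T$. The matrix is often too large to keep, while the quantity of interest is only its sample autocorrelation $\bR=(R_0,\dots,R_{T-1})$,
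\[
R_\tau=\frac1{N(T-\tau)}\sum_{t=1}^{T-\tau}\langle x_t,x_{t+\tau}\rangle ,
\]
or the power spectral density derived from it. Huang and Becker \cite{HB} proposed to store $\Omega x_1,\dots,\Omega x_T$ for a Johnson--Lindenstrauss matrix $\Omega$ with $\Oh(\eps^{-2}\log(T/\delta))$ rows. Their main result is that the resulting estimate satisfies
\begin{equation}\label{eq:HB}
\|\widehat\bR-\bR\|_1\le \sqrt{1+\log T}\;\frac{\eps\|\X\|_F^2}{N},
\qquad
\|\widehat\bR-\bR\|_\infty\le \frac{\eps\|\X\|_F^2}{N}
\end{equation}
with probability at least $1-\delta$. They bound the $\ell_2$ error by the $\ell_1$ error.

This article determines how many linear measurements \eqref{eq:HB} requires. For $0<\eps\le1$ and $0<\delta\le1/3$, put
\[
M_\star=\eps^{-2}\big[\log(T/\delta)+D\log(2+D)\big],\qquad D=\log\min\{T,1/\eps\}.
\]

\paragraph{Contributions} We prove the following.
\begin{enumerate}
\item A linear sketch of total size $\Oh(M_\star)$ gives a weighted $\ell_2$ bound that implies \eqref{eq:HB} (Theorem~\ref{thm:upper}). Whenever $D\log(2+D)=\Oh(\log(T/\delta))$, this is the space that \cite{HB} uses for a single time step.
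\item The $\ell_2$ and $\ell_\infty$ errors alone can be controlled with a total size independent of $T$. For bounded data, the compression ratio of \cite{HB} improves by a factor of order at least $T$ (Corollary~\ref{cor:ratio}).
\item Every linear sketch satisfying \eqref{eq:HB} has size at least a constant times $M_\star$, in the range stated in the abstract (Theorem~\ref{thm:lower}). The dependence on $T$, $\eps$ and $\delta$ is thus jointly optimal there.
\end{enumerate}

\paragraph{Background}
The analysis in \cite{HB} rests on approximate matrix multiplication. Sharper bounds for that problem \cite{CW,KN} reduce its storage to $\Oh(T\eps^{-2}\log(1/\delta))$, which is still linear in $T$. Compressive estimation of Toeplitz covariance matrices \cite{RLL,ELMM} is a related problem, but it assumes samples from a stationary model, whereas here $\X$ is arbitrary.

The closest work on streams is by Crouch and McGregor \cite{CM}. They combine the Fourier transform with sampling and norm sketches to detect periodicity and cyclic shifts in polylogarithmic space. A frequency drawn from the power spectrum gives an unbiased estimate at every lag, a fact that Shen et al.\ \cite{Shen} use in a quantum setting. These ideas suggest sketches of size $\eps^{-2}$ times several logarithmic factors, and we claim no novelty for that possibility. Our contribution is the exact order. The lower bound in \cite{Shen} counts copies of a quantum state and does not apply to linear measurements.

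We borrow several techniques. The upper bound groups coordinates by magnitude as in \cite{IW}, and allocates samples as in multilevel Monte Carlo \cite{Giles}. It also uses a paraproduct decomposition and a Peetre-type maximal function from harmonic analysis. The lower bound hides a signal in Gaussian noise as in \cite{PW}, and tests one parameter at a time as in Assouad's method. The term $\eps^{-2}\log(1/\delta)$ is the familiar cost of estimating a Euclidean norm \cite{JW}.

\section{Sketching}\label{sec:sketching}

A \emph{linear sketch of size $M$} is a random linear map $\mathcal S:\R^{T\times N}\to\R^M$, drawn independently of the data, together with a decoder. The decoder sees $\mathcal S(\X)$ and all the random choices. A guarantee must hold with probability at least $1-\delta$ for each fixed $\X$. By linearity, $\mathcal S(\X)$ can be accumulated during the simulation, with each $x_t$ discarded after use. As in \cite{HB}, we count the stored real numbers and do not count the description of the random map. The compression ratio is $M/(TN)$.

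We write $c,C$ for positive absolute constants, and $\lesssim$ for an inequality up to such a constant. Unmarked norms are Euclidean or operator norms, and $\circ$ is the entrywise product. The Fourier transform of a sequence is $\F z(\omega)=\sum_tz(t)\e^{-\ii\omega t}$.

\paragraph{Intuition}
Suppose that the energy is shared equally by $s$ frequencies. A random projection in space produces one time series, in which about $s$ measurements resolve those frequencies. About $\eps^{-2}/s$ projections then give the required accuracy. Each dyadic value of $s$ therefore costs $\eps^{-2}$, and about $D$ values matter. Locating the frequencies costs a further $\eps^{-2}\log T$. The factor $\log(2+D)$ comes from the normalization $1/(T-\tau)$: a short burst near the start of the run interacts with the end of the run on many time scales, and the resulting variances form a harmonic series.

\paragraph{Gaussian sketches}
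Our building block compresses a real vector $z$ to $\Psi z$, where $\Psi$ has $s$ rows and independent $\mathcal N(0,1/s)$ entries. The decoder forms $\tilde z=\Psi^\top\Psi z$. If $z$ has at most $s$ coordinates, we store it exactly and put $\tilde z=z$. In both cases we call $\tilde z$ an \emph{$s$-sketch} of $z$. The next lemma is a routine variance calculation; see \cite{HRS} for related ones.

\begin{lemma}\label{lem:var}
Let $z,z'$ be centered, jointly Gaussian real vectors whose covariance matrices $K,K'$ have trace at most $3$. Let $\tilde z,\tilde z'$ be $s$-sketches made with independent matrices. For fixed complex matrices $P,Q$ with equally many rows, put
\[
Z=(P\tilde z)\circ(Q\tilde z'),\qquad \Phi=P(K+I/s)P^*,\qquad \Phi'=Q(K'+I/s)Q^* .
\]
Then $\E Z=\E[(Pz)\circ(Qz')]$, and
\[
\tr\Cov Z\lesssim\sum_k\Phi_{kk}\Phi'_{kk},\qquad
\|\Cov Z\|\lesssim\|\Phi'\|\max_k\Phi_{kk}.
\]
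\end{lemma}

\begin{proof}
Write $\tilde z=z+e$ and $\tilde z'=z'+e'$. Given $(z,z')$, the errors are independent and centered, which proves the formula for the mean. Their conditional covariances satisfy $\Cov e\preceq(\|z\|^2I+zz^\top)/s\preceq2\|z\|^2I/s$, and likewise for $e'$.

For a complex vector $u$, let $W=P^\top\operatorname{diag}(\bar u)Q$. Then
\[
u^*Z=z^\top Wz'+e^\top Wz'+z^\top We'+e^\top We',
\]
and the four terms are uncorrelated. The first is a Gaussian quadratic form, with variance at most $2\|K^{1/2}WK'^{1/2}\|_F^2$. A centered Gaussian vector $g$ satisfies $\E\|g\|^4\le3(\E\|g\|^2)^2$. By Cauchy--Schwarz, the other three variances are therefore at most
\[
18s^{-1}\|WK'^{1/2}\|_F^2,\qquad 18s^{-1}\|K^{1/2}W\|_F^2,\qquad 108s^{-2}\|W\|_F^2 .
\]
The sum of all four is at most $108\tr[(K+I/s)W(K'+I/s)W^*]=108\,u^*(\Phi\circ\Phi')u$. Hence $\Cov Z\preceq108\,\Phi\circ\Phi'$. Finally, $\Phi\circ\Phi'\preceq\|\Phi'\|\,\Phi\circ I$ by the Schur product theorem.
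\end{proof}

\paragraph{Guarantees}
To reach a small failure probability we use the following result.

\begin{theorem}[Lugosi and Mendelson \cite{LM}]\label{thm:LM}
Let $0<\delta<1$ and $L\ge C\log(2/\delta)$. There is an estimator with the following property. Given $L$ independent copies of any random vector $Y$ with finite second moment, with probability at least $1-\delta$ it returns a point at distance at most
\[
C\sqrt{\tr\Cov Y/L}+C\sqrt{\|\Cov Y\|\log(2/\delta)/L}
\]
from $\E Y$.
\end{theorem}

It applies to complex vectors by separating real and imaginary parts. Table~\ref{tab} compares the resulting sketch size with the earlier ones.

\begin{table}[H]
\centering
\begin{tabular}{lc}
\toprule
Method & Total number of stored values\\
\midrule
Huang and Becker \cite{HB} & $\Oh(T\eps^{-2}\log(T/\delta))$\\
The same method, analyzed with \cite{CW,KN} & $\Oh(T\eps^{-2}\log(1/\delta))$\\
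Theorems~\ref{thm:upper} and \ref{thm:lower} & $\Theta(\eps^{-2}[\log(T/\delta)+D\log(2+D)])$\\
\bottomrule
\end{tabular}
\caption{Storage for the guarantee \eqref{eq:HB}. The lower bound holds in the range of Theorem~\ref{thm:lower}.}
\label{tab}
\end{table}

\section{Approximating Autocorrelation by Levels}\label{sec:levels}

We measure errors in the norm
\[
\|r\|_\w^2=\sum_{\tau=0}^{T-1}(T-\tau)r_\tau^2,
\]
which counts each lag once for every pair of times that realizes it. By Cauchy--Schwarz,
\begin{equation}\label{eq:norms}
\|r\|_1\le\sqrt{1+\log T}\,\|r\|_\w,\qquad \|r\|_\infty\le\|r\|_2\le\|r\|_\w .
\end{equation}
Throughout this section we assume $\|\X\|_F\le1$.

\paragraph{Autocorrelation as a convolution}
Read the data from both ends: $a_t=x_t$ and $b_t=x_{T+1-t}$ for $1\le t\le T$, and $a_t=b_t=0$ otherwise. Then
\begin{equation}\label{eq:conv}
c(u):=\sum_{t+t'=u}\langle a_t,b_{t'}\rangle=N(u-1)R_{T+1-u}\qquad(2\le u\le T+1).
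\end{equation}
Let $J=\lfloor\log_2T\rfloor$. For $0\le j\le J$, let $I_j=\{2^j,\dots,2^{j+1}-1\}$, and let $a^{(j)},b^{(j)}$ be the restrictions of $a,b$ to $I_j$. Let $\Gamma_j$ consist of the $2^{j+2}$ multiples of $2\pi2^{-j-2}$ on the circle. Put
\[
A_i=\F a^{(i)},\quad B_j=\F b^{(j)},\quad \alpha_i=2^{-i}\|A_i\|^2,\quad \beta_j=2^{-j}\|B_j\|^2,\quad E_i=\sum_{t\in I_i}\|a_t\|^2 .
\]
The functions $\alpha_i,\beta_j$ take values in $[0,1]$. We have $\sum_iE_i\le1$, and Parseval's identity gives
\begin{equation}\label{eq:betasum}
\sum_j\sum_{\omega\in\Gamma_j}\beta_j(\omega)\le4 .
\end{equation}

Split the sum in \eqref{eq:conv} according to $t\in I_i$ and $t'\in I_j$. We treat the pairs with $i\le j$, and always write $d=j-i$. The pairs with $i>j$ are handled by a second copy of the construction, with $a$ and $b$ exchanged and the pairs with $d=0$ deleted. Every bound below remains valid when pairs are deleted.

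For fixed $j$, the pairs with $i\le j$ contribute a sequence $c_j$ supported in $2^j<u<2^{j+2}$. Define a vector $v$ by
\[
v_j(\omega)=2^{-j}\F c_j(\omega)=2^{-j}\sum_{i\le j}A_i(\omega)^\top B_j(\omega)\qquad(0\le j\le J,\ \omega\in\Gamma_j).
\]
Given an estimate $\widehat v$, obtain $\widehat c_j$ by inverting the discrete Fourier transform, taking real parts, and restricting to the known support. Each $u$ lies in at most two supports, so
\begin{equation}\label{eq:reduce}
\sum_{u\ge2}\frac{\big|\sum_j(\widehat c_j-c_j)(u)\big|^2}{u-1}\le2\sum_j2^{-j}\|\widehat c_j-c_j\|^2\le\tfrac12\|\widehat v-v\|^2 .
\end{equation}
By \eqref{eq:conv}, the left side bounds $N^2$ times the squared $\|\cdot\|_\w$ error of this half. It therefore suffices to estimate $v$ to Euclidean accuracy $\Oh(\eps)$.

\paragraph{A pilot sketch}
The decoder first needs rough values of $\alpha_i$ and $\beta_j$.

\begin{lemma}\label{lem:pilot}
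There is a linear sketch of size $\Oh(\eps^{-2}\log(T/\delta))$ with the following property. With probability at least $1-\delta$, for every number $p$ of the form $\alpha_i(\omega)$ or $\beta_j(\omega)$ with $\omega\in\Gamma_J$, it returns $\tilde p$ such that
\begin{equation}\label{eq:pilot}
0\le\tilde p\le p\le2\tilde p+\eps^2 .
\end{equation}
\end{lemma}

\begin{proof}
There are $\Oh(T\log T)$ such numbers, and each equals $\|\X^\top\phi\|^2$ for a known $\phi\in\mathbb C^T$ with $\|\phi\|\le1$. Apply Lemma~\ref{lem:var} with $z=z'=\X g$, $g\sim\mathcal N(0,I_N)$, $s=\lceil\eps^{-2}\rceil$, $P=\phi^\top$ and $Q=\phi^*$. The measurements do not depend on $\phi$. The variable $\operatorname{Re}Z$ has mean $p$ and variance $\Oh((p+\eps^2)^2)$. With probability at least $1-\delta$, a median of means of $\Oh(\log(T/\delta))$ copies gives $|\widehat p-p|\le(p+\eps^2)/4$ for all the numbers at once. Take $\tilde p=\frac45\max\{\widehat p-\eps^2/4,0\}$.
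\end{proof}

Fix an outcome of the pilot for which \eqref{eq:pilot} holds. It will be used only in decoding.

\paragraph{Levels}
Let $H=\lceil\log_2\eps^{-2}\rceil$, so that $\eps^2/2\le2^{-H}\le\eps^2$. For $p\in[0,1]$, let $\lev(p)$ be the largest $h\in\{0,\dots,H\}$ with $p\le2^{-h}$. Note that $2^{-\lev(p)}\le2p$ if $\lev(p)<H$. With distances taken on the circle, define
\[
\alpha_i^*(\theta)=\max_{\omega\in\Gamma_J}\frac{\tilde\alpha_i(\omega)}{(1+2^i|\omega-\theta|)^2},\qquad
\ell_i(\theta)=\lev(\alpha_i^*(\theta)),\qquad k_j(\omega)=\lev(\tilde\beta_j(\omega)).
\]
We claim that
\begin{equation}\label{eq:envelope}
2^i\int\alpha_i^*\lesssim E_i .
\end{equation}
This follows from Gallagher's argument for the large sieve. Cut the circle into $2^i$ equal arcs. On each arc, the supremum of $\alpha_i$ is at most its average plus the integral of $|\alpha_i'|$. Parseval's identity gives $2^i\int\alpha_i=2\pi E_i$ and $\int|\alpha_i'|\le2^{1-i}\|A_i\|_{L^2}\|A_i'\|_{L^2}\lesssim E_i$. The suprema therefore sum to $\Oh(E_i)$. For each arc, $(1+2^i\operatorname{dist}(\theta,\text{arc}))^{-2}$ has integral $\Oh(2^{-i})$, and \eqref{eq:envelope} follows.

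Let $\xi_i\in[-\pi,\pi]$ have as its density the normalized Fej\'er kernel of degree $\lfloor2^{i-1}\rfloor$. This density is $\Oh(2^{-i}\xi^{-2})$, so
\begin{equation}\label{eq:fejer}
\P(1+2^i|\xi_i|\ge y)\lesssim1/y\qquad(y>0).
\end{equation}
Let $\rho_d$ be independent of $\xi_i$ and uniform on $\{0,\dots,\lfloor d/2\rfloor\}$. These variables serve only to define the deterministic weights
\[
m^h_{ij}(\omega)=\P\big(\ell_i(\omega+\xi_i)+\rho_d=h\big),\qquad
\mu^h_{ij}(\omega)=\P\big(\min\{\ell_i(\omega+\xi_i)+\rho_d,\;k_j(\omega)\}=h\big).
\]
The function $m^h_{ij}$ is a trigonometric polynomial of degree at most $2^{i-1}$. It satisfies $0\le m^h_{ij}\le2/(d+1)$ and $\sum_hm^h_{ij}=1$. Moreover, $\mu^h_{ij}(\omega)$ equals $m^h_{ij}(\omega)$ if $h<k_j(\omega)$, and vanishes if $h>k_j(\omega)$. We obtain the decomposition
\[
v=\sum_{h=0}^Hv^h,\qquad v^h_j(\omega)=2^{-j}\sum_{i\le j}\mu^h_{ij}(\omega)A_i(\omega)^\top B_j(\omega).
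\]
The next lemma will bound the variance with which $v^h$ can be estimated.

\begin{lemma}\label{lem:levels}
For each $0\le h\le H$, let $\mathcal P_h$ be any set of pairs $(i,j)$ with $i\le j$. With sums over those $i$ for which $(i,j)\in\mathcal P_h$, put
\[
p^h_j(\omega)=2^{-j}\Big\|\sum_i\mu^h_{ij}(\omega)A_i(\omega)\Big\|^2+2^{-h}\sum_i2^{-d}\mu^h_{ij}(\omega)^2 .
\]
If all pairs in $\mathcal P_h$ have $d\ge d_{\min}\ge0$, then
\begin{equation}\label{eq:point}
p^h_j(\omega)\lesssim2^{-h-d_{\min}/2}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:total}
\sum_{h<H}\sum_j\sum_{\omega\in\Gamma_j}p^h_j(\omega)\lesssim\log(2+D),\qquad\text{and}\qquad\|v^H\|\lesssim\eps .
\end{equation}
\end{lemma}

\begin{proof}
On the event defining $\mu^h_{ij}(\omega)$ we have $\ell_i(\omega+\xi_i)\ge h-d/2$, and hence $\tilde\alpha_i(\omega)\le2^{d/2-h}(1+2^i|\xi_i|)^2$. By \eqref{eq:fejer}, $(\mu^h_{ij})^2\tilde\alpha_i\lesssim2^{d/2-h}$. By \eqref{eq:pilot} and $\eps^2\le2^{1-h}$, the same bound holds for $(\mu^h_{ij})^2\alpha_i$. The first term of $p^h_j$ is thus at most
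\[
\Big(\sum_i2^{-d/2}\mu^h_{ij}\sqrt{\alpha_i}\Big)^2\lesssim2^{-h}\Big(\sum_{d\ge d_{\min}}2^{-d/4}\Big)^2 .
\]
The second term is at most $2^{1-h-d_{\min}}$. This proves \eqref{eq:point}. Applying it with all pairs and $h=H$ gives $|v^H_j(\omega)|^2\lesssim\eps^2\beta_j(\omega)$, so $\|v^H\|\lesssim\eps$ by \eqref{eq:betasum}.

Now consider the triple sum. Terms with $h>k_j(\omega)$ vanish. If $h=k_j(\omega)<H$, then $p^h_j(\omega)\lesssim2^{-h}\le2\beta_j(\omega)$, and these terms sum to $\Oh(1)$. In the remaining terms $\mu=m$. We replace $\mu$ by $m$ and then extend the sum to all $h<H$, $j$ and $\omega$.

The function $m^h_{ij}A_i$ is the Fourier transform of a sequence supported in $[2^{i-1},2^{i+2})$. These intervals lie in $[0,2^{j+2})$, and each integer belongs to at most three of them. Parseval's identity on $\Gamma_j$ gives
\[
\sum_{h<H}\sum_{\omega\in\Gamma_j}2^{-j}\Big\|\sum_im^h_{ij}A_i\Big\|^2
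\le3\sum_i\sum_{\omega\in\Gamma_j}2^{-j}\|A_i\|^2\sum_{h<H}(m^h_{ij})^2
\le12\sum_iE_i\min\Big\{\frac2{d+1},\frac{4H}{(d+1)^2}\Big\}.
\]
The sum of this over $j$ is $\Oh(\log(2+\min\{H,J\}))=\Oh(\log(2+D))$.

For the second term, the independence of $\rho_d$ and $\xi_i$ gives
\[
\sum_{h<H}2^{-h}m^h_{ij}(\omega)^2\le\frac2{d+1}\,\E[2^{-\rho_d}]\;\E\big[2^{-\ell_i(\omega+\xi_i)}\mathbf 1_{\ell_i(\omega+\xi_i)<H}\big]\le\frac{16\,\E\alpha_i^*(\omega+\xi_i)}{(d+1)^2}.
\]
The function $\omega\mapsto\E\alpha_i^*(\omega+\xi_i)$ is a trigonometric polynomial of degree less than $|\Gamma_j|$. Its sum over $\Gamma_j$ therefore equals $2^{j+2}(2\pi)^{-1}\int\alpha_i^*$, which is $\Oh(2^dE_i)$ by \eqref{eq:envelope}. After multiplication by $2^{-d}$, the total is $\Oh(\sum_{i,d}E_i/(d+1)^2)=\Oh(1)$.
\end{proof}

\section{Theoretical Guarantees}\label{sec:upper}

We now describe one \emph{sample at level $h$}, for $0\le h<H$. A single spatial projection would give the right total variance, but its errors at different frequencies could be perfectly correlated. To obtain the optimal dependence on $\delta$, we weaken these correlations with short random filters in time.

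Let $d_h=\lfloor h/4\rfloor+1$. Partition the pairs $(i,j)$ into groups, each with a filter length $U$.
\begin{description}
\item[Far group] This contains all pairs with $d\ge d_h$, and has $U=1$.
\item[Near groups] For $r=0,1,\dots$, the $r$th near group contains the pairs with $d<d_h$ and $rd_h\le j<(r+1)d_h$. It has $U=2^{\max\{r-1,0\}d_h}$.
\end{description}
Every pair satisfies $U\le2^i$. Each $i$ occurs in at most three groups, and each $j$ in at most two. Independently for each group $G$, draw independent vectors $g_0,\dots,g_{U-1}\sim\mathcal N(0,I_N/U)$. For the indices that occur in $G$, define the sequences
\[
z_{G,i}(t)=\sum_{u=0}^{U-1}\langle a^{(i)}_{t-u},g_u\rangle,\qquad
z'_{G,j}(t)=\sum_{u=0}^{U-1}\langle b^{(j)}_{t+u},g_u\rangle .
\]
They are supported in fixed intervals of lengths at most $2^{i+1}$ and $2^{j+1}$. Concatenate all the $z_{G,i}$ into a vector $z$, and all the $z'_{G,j}$ into a vector $z'$. Each of these has at most $12T$ coordinates. The sample consists of independent $2^h$-sketches of $z$ and $z'$. It is linear in $\X$, does not depend on the pilot, and has size at most $2\min\{2^h,12T\}$.

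From the sample, the decoder forms
\begin{equation}\label{eq:Z}
Z^h_j(\omega)=2^{-j}\sum_G\ \sum_{i:(i,j)\in G}\mu^h_{ij}(\omega)\,\F\tilde z_{G,i}(\omega)\,\F\tilde z'_{G,j}(\omega).
\end{equation}

\begin{lemma}\label{lem:sample}
Assume $\|\X\|_F\le1$, and condition on a pilot satisfying \eqref{eq:pilot}. Then $\E Z^h=v^h$, and
\[
\sum_{h<H}2^h\tr\Cov Z^h\lesssim\log(2+D),\qquad\|\Cov Z^h\|\lesssim2^{-9h/8}.
\]
\end{lemma}

\begin{proof}
We have
\[
\F z_{G,i}(\omega)=\sum_u\e^{-\ii\omega u}A_i(\omega)^\top g_u,\qquad
\F z'_{G,j}(\omega)=\sum_u\e^{\ii\omega u}B_j(\omega)^\top g_u .
\]
Their product has mean $A_i(\omega)^\top B_j(\omega)$, so $\E Z^h=v^h$. Also $\E\|z\|^2\le3$ and $\E\|z'\|^2\le2$.

Split $Z^h$ into its far part and its near part. The covariance of a sum of two vectors is at most twice the sum of their covariances, so we may treat the parts separately. In either part, $j$ determines the group. Each part thus has the form in Lemma~\ref{lem:var}, with $s=2^h$ and
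\[
(Pz)_{j,\omega}=2^{-j/2}\sum_{i:(i,j)\in G}\mu^h_{ij}(\omega)\F z_{G,i}(\omega),\qquad
(Qz')_{j,\omega}=2^{-j/2}\F z'_{G,j}(\omega).
\]
We keep only the rows with $k_j(\omega)\ge h$, since the other entries of $Z^h$ vanish. In these rows, \eqref{eq:pilot} gives $\beta_j(\omega)\le4\cdot2^{-h}$. By Parseval's identity, $\|Q\|^2\le4$. Hence the diagonal entries of $\Phi'$ are at most $8\cdot2^{-h}$.

Let $\mathcal P_h$ be the set of pairs in the part under consideration. Then $\E|(Pz)_{j,\omega}|^2$ is the first term of $p^h_j(\omega)$. The corresponding row of $P$ has squared norm at most $2\sum_i2^{-d}(\mu^h_{ij})^2$. Hence the diagonal entry of $\Phi$ in this row is at most $2p^h_j(\omega)$. The trace bound follows from Lemma~\ref{lem:var} and \eqref{eq:total}.

For the far part, \eqref{eq:point} gives $\max_k\Phi_{kk}\lesssim2^{-h-d_h/2}\le2^{-9h/8}$. Also $\|\Phi'\|\le\tr(QK'Q^*)+4\le8$ by \eqref{eq:betasum}. This gives the operator norm bound for the far part.

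For the near part, $\max_k\Phi_{kk}\lesssim2^{-h}$. The $j$th diagonal block of $QK'Q^*$ has entries
\[
2^{-j}B_j(\omega)^\top\overline{B_j(\omega')}\ \cdot\ \frac1U\sum_{u=0}^{U-1}\e^{\ii(\omega-\omega')u}.
\]
The first factor is a positive semidefinite matrix whose diagonal is at most $4\cdot2^{-h}$. The second is a principal submatrix of $2^{j+2}/U$ times an orthogonal projection. By the Schur product theorem, the block has norm $\Oh(2^{j-h}/U)$.

The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Within one near group, $\sum_j2^j/U\le2^{2d_h}$. Different groups are independent, so the blocks between them vanish. Therefore $\|\Phi'\|\lesssim2^{2d_h-h}\lesssim2^{-h/2}$, and the covariance of the near part has norm $\Oh(2^{-3h/2})$.
\end{proof}

Algorithm~\ref{alg} combines the levels. Its parameters are
\[
L=\lceil C\log(2/\delta)\rceil,\qquad
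n_h=\Big\lceil\eps^{-2}2^{-h}\Big(\frac{\log(2+D)}L+2^{-h/16}\Big)\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{Multilevel sketch for the autocorrelation, for $\|\X\|_F\le1$}
\label{alg}
\begin{algorithmic}[1]
\State In one pass, accumulate the pilot and $Ln_h$ independent samples at each level $h<H$.
\State From the pilot, compute the weights $\mu^h_{ij}$. From each sample, compute \eqref{eq:Z}.
\State Form $L$ independent copies of $Y=\sum_{h<H}(\text{average of $n_h$ copies of }Z^h)$.
\State Apply the estimator of Theorem~\ref{thm:LM} to these copies to get $\widehat v$, and invert to get $\sum_j\widehat c_j$.
\State Add the corresponding estimate for the pairs $i>j$, and read off $\widehat\bR$ from \eqref{eq:conv}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $T\ge2$, $N\ge1$, $0<\eps\le1$ and $0<\delta\le1/3$. There is a linear sketch of size $\Oh(M_\star)$ such that, for every $\X\in\R^{T\times N}$, with probability at least $1-\delta$,
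\[
\Big(\sum_{\tau=0}^{T-1}(T-\tau)\,|\widehat R_\tau-R_\tau|^2\Big)^{1/2}\le\frac{\eps\|\X\|_F^2}{N}.
\]
In particular, both inequalities in \eqref{eq:HB} hold.
\end{theorem}

\begin{proof}
First suppose that $\|\X\|_F\le1$ and that the pilot succeeds. By independence and Lemma~\ref{lem:sample},
\[
\tr\Cov Y=\sum_{h<H}\frac{\tr\Cov Z^h}{n_h}\lesssim L\eps^2,\qquad
\|\Cov Y\|\le\sum_{h<H}\frac{\|\Cov Z^h\|}{n_h}\lesssim\eps^2\sum_h2^{-h/16}\lesssim\eps^2 .
\]
Also $\E Y=v-v^H$, and $\|v^H\|\lesssim\eps$. Theorem~\ref{thm:LM} gives $\|\widehat v-v\|\lesssim\eps$ with probability at least $1-\delta$. Applying \eqref{eq:reduce} to both halves, we get $N\|\widehat\bR-\bR\|_\w\lesssim\eps$ with probability $1-\Oh(\delta)$.

The pilot has size $\Oh(\eps^{-2}\log(T/\delta))$. The samples have total size
\begin{align*}
2L\sum_{h<H}n_h\min\{2^h,12T\}
&\lesssim L2^H+\eps^{-2}\sum_{h<H}\min\{1,T2^{-h}\}\big(\log(2+D)+L2^{-h/16}\big)\\
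&\lesssim\eps^{-2}\big(L+(1+D)\log(2+D)\big)\lesssim M_\star .
\end{align*}

For general $\X$, take $\Oh(\log(1/\delta))$ further independent Gaussian measurements of the whole matrix. With probability at least $1-\delta$ they yield $\sigma$ with $\|\X\|_F\le\sigma\le2\|\X\|_F$. If $\sigma=0$, return zero. Otherwise divide the other measurements by $\sigma$, decode as above, and multiply the answer by $\sigma^2$. Dividing $\eps$ and $\delta$ by suitable constants changes $M_\star$ by a constant factor and gives the stated bound. The last assertion follows from \eqref{eq:norms}.
\end{proof}

Since $\|\X\|_F^2/N=TR_0$, the theorem says that the root mean square error over all pairs of times is $\Oh(\eps R_0)$. Other guarantees follow by varying the accuracy with the lag.

\begin{corollary}\label{cor:ratio}
For $0<\eps\le1$ and $0<\delta\le1/3$, linear sketches achieve each of the following with probability at least $1-\delta$.
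\begin{enumerate}
\item[(a)] For arbitrary data, $\|\widehat\bR-\bR\|_2\le\eps\|\X\|_F^2/N$, with total size $\Oh(\eps^{-2}\log(1/\delta))$.
\item[(b)] For data with entries in $[-1,1]$, $\|\widehat\bR-\bR\|_1\le\eps$, with compression ratio
\[
\Oh\Big(\frac{T\,[\log T\,\log\log(3T)+\log(1/\delta)]}{\eps^2N}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $0\le j\le J$, let $\X_j$ consist of the rows that are among the first or the last $2^{j+1}$, in their original order. It has $T_j\le2^{j+2}$ rows. For $2^j\le k<2^{j+1}$ with $k\le T$, we have $R_{T-k}[\X]=R_{T_j-k}[\X_j]$. Estimate this range of lags by applying Theorem~\ref{thm:upper} to $\X_j$, with accuracy $\eps_j$ and failure probability $2^{-j-1}\delta$. If $\eps_j\ge1$, use the zero estimate instead. This is valid because $N\|\bR\|_\w\le\|\X\X^\top\|_F\le\|\X\|_F^2$ for every data matrix.

For (a), take $\eps_j=2^{j/4-1}\eps$. The squared $\ell_2$ error on range $j$ is at most $2^{-j}\eps_j^2\|\X\|_F^4/N^2$, and $\sum_j2^{-j}\eps_j^2\le\eps^2$. The size is $\Oh\big(\eps^{-2}\sum_j2^{-j/2}[(j+1)^2+\log(1/\delta)]\big)$.

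For (b), take $\eps_j=2^{-4-(j+J)/2}\eps$. By Cauchy--Schwarz, the $\ell_1$ error on range $j$ is at most $\eps_j\|\X_j\|_F^2/N\le2^{j+2}\eps_j$. These errors sum to at most $\eps$. Since $\sum_j\eps_j^{-2}\lesssim T^2/\eps^2$, the stated ratio follows.
\end{proof}

For comparison, the ratio in \cite{HB} for case (b) is $\Oh(T^2\log T\log(T/\delta)/(\eps^2N))$.

\begin{remark}[Power spectral density]
Let $\mathbf s$ be the periodogram $\sum_{|\tau|<T}(1-|\tau|/T)R_{|\tau|}\e^{-\ii\omega\tau}$ at $2T$ equally spaced frequencies, and form $\widehat{\mathbf s}$ from $\widehat\bR$ in the same way. Then $\|\mathbf s\|_1=2TR_0$, and Parseval's identity gives $\|\widehat{\mathbf s}-\mathbf s\|_2\le2\|\widehat\bR-\bR\|_\w$. Theorem~\ref{thm:upper} therefore yields $\|\widehat{\mathbf s}-\mathbf s\|_2\le\eps\|\mathbf s\|_1$.
\end{remark}

\section{Optimality}\label{sec:lower}

\begin{theorem}\label{thm:lower}
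There are absolute constants $c,C>0$ with the following property. Let $T\ge2$, $0<\delta\le1/3$, $0<\eps\le c/\sqrt{1+\log T}$ and $N\ge C\eps^{-2}\log(1/\delta)$. If a linear sketch of size $M$ satisfies \eqref{eq:HB} with probability at least $1-\delta$ for every $\X\in\R^{T\times N}$, then $M\ge cM_\star$.
\end{theorem}

Both restrictions are natural. The condition on $N$ is, up to a constant, the condition under which the sketch of \cite{HB} can compress at all. As for $\eps$, Hilbert's inequality gives
\[
N\|\bR\|_1\le\sum_{t,t'\ge1}\frac{\|a_t\|\|b_{t'}\|}{t+t'-1}\le\pi\|\X\|_F^2 .
\]
So the zero estimate already meets the $\ell_1$ bound in \eqref{eq:HB} once $\eps\ge\pi/\sqrt{1+\log T}$.

The proof occupies the rest of this section. We first show that $M\gtrsim\eps^{-2}\log(1/\delta)$, which settles the case of bounded $T$. For $T$ above an absolute constant, we then show that
\begin{align}
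M&\gtrsim\eps^{-2}\log T&&\text{if }D\le\tfrac1{100}\log T,\label{eq:lowA}\\
M&\gtrsim\eps^{-2}D\log(2+D)&&\text{if }D\ge\sqrt{\log T}.\label{eq:lowB}
\end{align}
For large $T$ at least one of the two conditions holds. If the first fails, then $\log T\lesssim D\log(2+D)$. If the second fails, then $D\log(2+D)\lesssim\log T$. The three bounds therefore prove the theorem.

\subsection{The failure probability}

Let $x_1=x_T=x$, with all other rows zero. Then $NR_{T-1}=\|x\|^2$, and \eqref{eq:HB} determines this value within a factor $1\pm2\eps$. Draw $x$ from either $\mathcal N(0,I_N)$ or $\mathcal N(0,(1+20\eps)I_N)$. By the assumption on $N$, the value $\|x\|^2$ is within a factor $1\pm\eps$ of its mean with probability at least $1-\delta/4$. The sketch thus distinguishes the two cases, with each error probability at most $\delta'=5\delta/4\le5/12$.

The sketch is a linear image of $x$ of rank at most $M$. The Kullback--Leibler divergence of its second law from its first is therefore at most $\frac M2(20\eps-\log(1+20\eps))\le100M\eps^2$. By data processing,
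\[
100M\eps^2\ge(1-2\delta')\log\frac{1-\delta'}{\delta'}\gtrsim\log(1/\delta).
\]

\subsection{A family of hard simulations}

From now on $T$ is large, and we use only the $\ell_1$ bound. Repeat the sketch a constant number of times, and select the estimate with the smallest median $\ell_1$ distance to all the estimates. This reduces the failure probability to any fixed $\delta_0>0$, at the price of replacing $\eps$ by $3\eps$. We again call the size $M$.

\paragraph{Wave packets}
Let $n=\lfloor\frac15\log_2T\rfloor$ and $S=2^{\lfloor n/2\rfloor}$. For $n<i<3n$, choose pairwise disjoint sets $F_i\subset\{1,\dots,2^{n-1}-1\}$ of size $S$. Fix a depth $1\le\Delta\le n$. A \emph{link} $\kappa$ consists of
\begin{itemize}
\item a scale $2n\le j<3n$ and a gap $0\le d<\Delta$, with $i=j-d$;
\item a frequency $q\in F_i$;
\item one of the $2^d$ dyadic intervals of length $2^i$ in $I_j$.
\end{itemize}
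In a sum over links, $q,i,j,d$ refer to the link $\kappa$. Only frequencies that occur in some link are used. Let $\phi_q$ be the restriction of $2^{(1-i)/2}\cos(2\pi qt/2^n)$ to $I_i$, and let $\psi_\kappa$ be its restriction to the interval of $\kappa$. Both are unit vectors. Put $\chi_\kappa=\phi_q*\psi_\kappa$. Then $|\chi_\kappa|\le1$, and $\chi_\kappa$ is supported in $2^j<u<2^{j+2}$.

For sequences on $2^{2n}<u<2^{3n+1}$, define $\nn fp^p=\sum_u|f(u)|^p/(u-1)$. The weights $1/(u-1)$ sum to at most $n$.

\begin{lemma}\label{lem:packets}
We have $\nn{\chi_\kappa}2^2\ge2^{-d}/16$. For all real $\theta_\kappa$, we have $\nn{\sum_\kappa\theta_\kappa\chi_\kappa}2^2\le2\sum_\kappa2^{-d}\theta_\kappa^2$.
\end{lemma}

\begin{proof}
Folding $\chi_\kappa$ modulo $2^i$ gives the cyclic convolution of the two cosines. This is $\cos(2\pi qu/2^n)$, whose squared norm is $2^{i-1}$. At most two entries are folded together, so $\|\chi_\kappa\|^2\ge2^{i-2}$. Since $u-1<2^{j+2}$ on the support, the first claim follows.

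Let $\phi_q^0$ be the cosine of frequency $q$ on $\{0,\dots,2^n-1\}$, scaled to unit norm. These vectors are orthonormal. The packet $\phi_q$ is a sum of $2^{i-n}$ shifts of $2^{(n-i)/2}\phi_q^0$, where $q\in F_i$. By Bessel's inequality, for every $\omega$,
\[
\sum_q2^{-i}|\F\phi_q(\omega)|^2\le2^{-n}\sum_q|\F\phi^0_q(\omega)|^2\le1 .
\]
Cauchy--Schwarz and Parseval now give $\|\sum_q\phi_q*y_q\|^2\le\sum_q2^i\|y_q\|^2$ for all finitely supported sequences $y_q$. For fixed $j$ and $q$, the $\psi_\kappa$ have disjoint supports. Hence the sum of $\theta_\kappa\chi_\kappa$ over the links of scale $j$ has squared Euclidean norm at most $\sum2^i\theta_\kappa^2$. On its support $u-1\ge2^j$, and each $u$ meets at most two scales.
\end{proof}

\paragraph{Random data}
Choose positive weights $\nu_\kappa$ with $\sum_\kappa\nu_\kappa=1$. Let $\nu_q$ be the sum of $\nu_\kappa$ over the links of frequency $q$. For $t<2^{3n}$, set
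\[
x_t=N^{-1/2}\sum_q\phi_q(t)(\zeta_q+\zeta_q^0),\qquad
x_{T+1-t}=N^{-1/2}\sum_\kappa\psi_\kappa(t)(\zeta_\kappa+\zeta^0_\kappa).
\]
These two sets of rows are disjoint, and all other rows are zero. The \emph{noise} vectors $\zeta_q^0\sim\mathcal N(0,\nu_qI_N)$ and $\zeta^0_\kappa\sim\mathcal N(0,\nu_\kappa I_N)$ are independent of each other and of everything else.

The \emph{signal} vectors $\zeta_q,\zeta_\kappa$ depend on random parameters, chosen below. Given the parameters, they are centered and jointly Gaussian, and their $N$ coordinates are independent and identically distributed. The only correlations between distinct signal vectors are $\E\zeta_q\zeta_\kappa^\top=\theta_\kappa I_N$, where $q$ is the frequency of $\kappa$. Given the parameters, the columns of $\X$ are thus independent with a common law $\mathcal N(0,\Sigma/N)$. On $2^{2n}<u<2^{3n+1}$, the sequence $c$ in \eqref{eq:conv} has conditional mean
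\[
f=\sum_\kappa\theta_\kappa\chi_\kappa .
\]
Let $\bar\theta_\kappa$ be the conditional mean of $\theta_\kappa$ given everything the decoder sees. The next lemma says that an accurate decoder must learn a fixed fraction of the variance of the $\theta_\kappa$.

\begin{lemma}\label{lem:learn}
There are absolute constants $\delta_0>0$ and $C_0\ge1$ such that the following holds with $V=C_0\eps^2$. Suppose that the $\theta_\kappa$ are centered and uncorrelated, and that
\begin{equation}\label{eq:prior}
\E\tr\Sigma\le6,\qquad\sum_\kappa2^{-d}\,\E\theta_\kappa^2=V,\qquad\E f(u)^4\le48V^2/n^2\quad\text{for all }u.
\end{equation}
Then $\sum_\kappa2^{-d}\,\E\bar\theta_\kappa^2>V/64$.
\end{lemma}

\begin{proof}
Suppose not. Let $f'$ be a conditionally independent copy of $f$, given what the decoder sees. By Lemma~\ref{lem:packets},
\[
\E\nn{f-f'}2^2=2\Big(\E\nn f2^2-\E\Big\|\sum_\kappa\bar\theta_\kappa\chi_\kappa\Big\|_{(2)}^2\Big)\ge2\Big(\frac V{16}-\frac V{32}\Big)=\frac V{16}.
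\]
By \eqref{eq:prior}, $\E\nn{f-f'}4^4\le768V^2/n$.

The value $c(u)-f(u)$ is the sum of the $u-1$ entries on one diagonal of $\X\X^\top-\Sigma$. Hence $\nn{c-f}1\le\sqrt n\,\|\X\X^\top-\Sigma\|_F$. Given the parameters, $\E\|\X\X^\top-\Sigma\|_F^2\le2(\tr\Sigma)^2/N$. Since $N\ge\eps^{-2}$, it follows that $\E\nn{c-f}1\lesssim\eps\sqrt n$.

With probability at least $1-\delta_0$, the decoder yields $\widehat c$ with $\nn{\widehat c-c}1\lesssim\eps\sqrt n\,\|\X\|_F^2$. Also $\E\|\X\|_F^2\le6$. Two applications of Markov's inequality give $\nn{\widehat c-f}1\lesssim\eps\sqrt n/\delta_0$ with probability at least $1-3\delta_0$. The pair $(\widehat c,f')$ has the same law as $(\widehat c,f)$. Thus $\nn{f-f'}1\lesssim\eps\sqrt n/\delta_0$ on an event of probability at least $1-6\delta_0$.

On this event use H\"older's inequality in the form $\nn\cdot2^2\le\nn\cdot1^{2/3}\nn\cdot4^{4/3}$. Off it, use $\nn\cdot2^4\le n\nn\cdot4^4$ and Cauchy--Schwarz. We get
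\[
\frac V{16}\le C\Big(\frac{\eps\sqrt n}{\delta_0}\Big)^{2/3}\Big(\frac{V^2}n\Big)^{1/3}+C\sqrt{\delta_0}\,V
=C\big(\delta_0^{-2/3}C_0^{-1/3}+\delta_0^{1/2}\big)V .
\]
This is false if we choose first $\delta_0$ small and then $C_0$ large.
\end{proof}

To limit what the decoder can learn, condition on the random map. The stored vector has the form
\[
y=\sum_qG_q(\zeta_q+\zeta_q^0)+\sum_\kappa G_\kappa(\zeta_\kappa+\zeta_\kappa^0)
\]
for fixed matrices $G_q,G_\kappa$. Restrict to the span of their ranges, and change coordinates so that the noise part of $y$ has identity covariance. Taking the trace gives
\begin{equation}\label{eq:budget}
\sum_\kappa\nu_\kappa e_\kappa\le M,\qquad\text{where }e_\kappa=\|G_q\|_F^2+\|G_\kappa\|_F^2 .
\end{equation}
The upper bounds on $\sum_\kappa2^{-d}\E\bar\theta_\kappa^2$ below hold for every fixed map, and hence also on average. By Jensen's inequality, revealing extra information to the decoder can only increase $\E\bar\theta_\kappa^2$.

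\subsection{Unknown frequencies}

We prove \eqref{eq:lowA}. Its condition implies $\eps\ge T^{-1/100}$. Take $\Delta=1$, so that there are $nS$ links, each with its own frequency. Let $\nu_\kappa=1/(nS)$ and $p_0=1/(VnS)$. We have $Vn\le1$ if the constant $c$ in the theorem is small, and $p_0\le T^{-1/20}$ for large $T$.

Independently for each link, let $\sigma_\kappa$ equal $1$ or $-1$ with probability $p_0/2$ each, and $0$ otherwise. With independent $g_\kappa\sim\mathcal N(0,VI_N)$, set $\zeta_q=|\sigma_\kappa|g_\kappa$ and $\zeta_\kappa=\sigma_\kappa g_\kappa$. Then $\theta_\kappa=V\sigma_\kappa$, $\E\theta_\kappa^2=V\nu_\kappa$ and $\E\tr\Sigma=4$. At most $2S$ links contribute to any value $f(u)$, so
\[
\E f(u)^4\le3(2Sp_0V^2)^2+2Sp_0V^4\le14V^2/n^2 .
\]
Thus \eqref{eq:prior} holds.

Fix $\kappa$, reveal the signals of all other links, and subtract them from $y$. If $\sigma_\kappa=0$, the remainder has law $P_0=\mathcal N(0,I)$. Otherwise its law $P_1$ is the equal mixture of the two laws $\mathcal N(0,I+V(G_q\pm G_\kappa)(G_q\pm G_\kappa)^\top)$. Since $\KL(\mathcal N(0,I+K)\,\|\,\mathcal N(0,I))\le\frac12\tr K$ for $K\succeq0$, convexity gives $\KL(P_1\|P_0)\le Ve_\kappa$.

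Let $p$ be the posterior probability that $\sigma_\kappa\ne0$. Then $\mathbb E_{P_0}p\le p_0/(1-p_0)\le2p_0$. Applying data processing to a coin of bias $p$ gives
\[
Ve_\kappa\ge(\mathbb E_{P_1}p)\log\frac1{2p_0}-\log2 .
\]
Also $\E\bar\theta_\kappa^2\le V^2\,\E p^2=V^2p_0\,\mathbb E_{P_1}p=V\nu_\kappa\,\mathbb E_{P_1}p$. Summing over links and using Lemma~\ref{lem:learn} and \eqref{eq:budget}, we obtain
\[
\frac1{64}<\frac{VM+\log2}{\log(1/(2p_0))}.
\]
Hence $M\gtrsim V^{-1}\log T$, which is \eqref{eq:lowA}.

\subsection{Unknown sparsity}

We prove \eqref{eq:lowB}. Its condition implies that $D$ is large and that $n\le D^2\le\e^D\le1/\eps$. Take $\Delta=\lfloor D/20\rfloor$. Then $\Delta\le n$, $2^\Delta\le S$ and $16^\Delta\le\eps^{-1/2}$. Put
\[
\Lambda=\sum_{d<\Delta}\frac1{d+1},\qquad\gamma=\frac V\Lambda,\qquad\nu_\kappa=\frac{2^{-d}}{nS\Lambda(d+1)} .
\]
There are $nS2^d$ links of gap $d$, so $\sum_\kappa\nu_\kappa=1$.

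Draw $\ell$ uniformly from $\{0,\dots,\Delta-1\}$, and let $\eta=2^{-\ell}/n$. In each $F_i$ that is used, declare a uniformly random set of $2^\ell$ frequencies \emph{active}. Inactive frequencies and their links have zero signal. For an active $q$ and its links, let $\zeta_q$ have covariance $\eta I_N$, let $\zeta_\kappa$ have covariance $4^{-d}\eta I_N$, and let
\[
\theta_\kappa=\pm\sqrt{\gamma\eta/(d+1)}
\]
with independent uniform signs.

We check that this is a valid covariance. In one coordinate, the squared correlations between $\zeta_q$ and its links sum to at most
\[
\sum_{d<\Delta}2^d\,\frac{4^d\gamma}{\eta}\le16^\Delta nV\le C_0\sqrt\eps\le\frac14 .
\]
The off-diagonal part of their correlation matrix is supported on one row and one column, so its norm is at most $1/2$. For every choice of signs, the signal covariance therefore dominates half of its own diagonal.

Next we check \eqref{eq:prior}. The noise, the $\zeta_q$ and the $\zeta_\kappa$ each contribute at most $2$ to $\tr\Sigma$. For every value of $\ell$,
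\begin{equation}\label{eq:weight}
2^{-d}\,\E[\theta_\kappa^2\mid\ell]=2^{-d}\,\frac{2^\ell}S\,\frac{\gamma\eta}{d+1}=V\nu_\kappa .
\end{equation}
A given $u$ meets at most two scales $j$, and at most two links for each $j$ and $q$. Given the active sets, $f(u)$ is thus a Rademacher sum of variance at most $4\sum_{d<\Delta}2^\ell\gamma\eta/(d+1)=4V/n$. Its fourth moment is at most $48V^2/n^2$.

Fix $\kappa$, and reveal all parameters except the sign of $\theta_\kappa$. Suppose that $q$ is active. The two possible laws of $y$ are $\mathcal N(0,K_\pm)$, where
\[
K_+-K_-=2|\theta_\kappa|(G_qG_\kappa^\top+G_\kappa G_q^\top),\qquad
K_\pm\succeq K_0:=I+\tfrac12\eta G_qG_q^\top+\tfrac124^{-d}\eta G_\kappa G_\kappa^\top .
\]
Let $p_\pm$ be their densities. The mean square of the posterior mean of the sign is
\begin{align*}
\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}
&\le\int(p_+-p_-)\log\frac{p_+}{p_-}
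=\frac12\tr\big[K_+^{-1}(K_+-K_-)K_-^{-1}(K_+-K_-)\big]\\
&\le\frac12\big\|K_0^{-1/2}(K_+-K_-)K_0^{-1/2}\big\|_F^2
\le8\theta_\kappa^2\tr\big[(G_q^\top K_0^{-1}G_q)(G_\kappa^\top K_0^{-1}G_\kappa)\big].
\end{align*}

Let $\lambda_r$ be the sum of the $r$th largest eigenvalues of $G_q^\top G_q$ and of $G_\kappa^\top G_\kappa$, so that $\sum_r\lambda_r=e_\kappa$. Since $K_0\succeq I+\frac12\eta G_qG_q^\top$, the $r$th eigenvalue of $G_q^\top K_0^{-1}G_q$ is at most $2\min\{\lambda_r,1/\eta\}$. Likewise, that of $G_\kappa^\top K_0^{-1}G_\kappa$ is at most $2\min\{\lambda_r,4^d/\eta\}$. By von Neumann's trace inequality, the last display is at most
\[
\mathcal K_{\kappa,\ell}:=\frac{32\gamma}{d+1}\sum_{r:\lambda_r>0}\lambda_r\min\{\eta\lambda_r,1\}\min\Big\{1,\frac{4^d}{\eta\lambda_r}\Big\}.
\]

Here we use that the sketch is chosen without knowledge of $\ell$. As $\ell$ varies, $\eta\lambda_r$ runs through a geometric progression of ratio $1/2$. The terms with $\eta\lambda_r<1$ contribute at most $2$ to the sum over $\ell$ of the product of the two minima. So do the terms with $\eta\lambda_r\ge4^d$. There are at most $2d$ other terms, each equal to $1$. Therefore $\sum_\ell\mathcal K_{\kappa,\ell}\le128\gamma e_\kappa$.

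Combining this with Lemma~\ref{lem:learn}, \eqref{eq:weight} and \eqref{eq:budget}, we get
\[
\frac V{64}<\sum_\kappa2^{-d}\,\E\bar\theta_\kappa^2\le\sum_\kappa V\nu_\kappa\,\frac1\Delta\sum_\ell\mathcal K_{\kappa,\ell}\le\frac{128\gamma VM}\Delta .
\]
Hence $M\gtrsim\Delta\Lambda/V\gtrsim\eps^{-2}D\log(2+D)$. This proves \eqref{eq:lowB} and completes the proof of Theorem~\ref{thm:lower}.\qed

\section{Conclusions}

Sketching across time as well as space removes the factor $T$ from the storage in the theorem of Huang and Becker, at the cost of an additive term $\eps^{-2}D\log(2+D)$. In the range of Theorem~\ref{thm:lower}, the resulting size is optimal among all linear sketches. These results concern the number of stored measurements. We have not optimized the constants, the running time or the amount of randomness, and we report no numerical experiments. It remains open whether fast structured transforms can attain the same size.

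\end{document}
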